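# Exact Generalization Rates for Tilted Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted sparse additive model (T-SpAM) fits a sum of univariate kernel expansions by minimizing a tilted empirical risk with an $\ell_{2,1}$ coefficient penalty. We determine its worst-case generalization gap up to constants, jointly in the sample size $n$, the dimension $p$ and the regularization parameter $\lambda$. For $C^\nu$ kernels and $R=\sqrt n/\lambda$ above a constant, the gap has order $\min\{1,\sqrt{D/n}\}$. Here $D=R^2\log(ep/R^2)$ if $R^2\le p$, and $D=p(R^2/p)^{1/(2\nu+2)}$ otherwise. The upper bound improves the known exponent for every $\nu>0$ and replaces polynomial growth in $p$ by logarithmic growth. The matching lower bound holds for the global minimizers of the objective. We also obtain function approximation rates faster than $n^{-1/2}$ for every $\nu>0$.

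## 1. Introduction

An additive model describes a response by a sum $f(x)=\sum_{j=1}^p f_j(x_j)$ of univariate components. Wang et al. (2023), cited below as [W], introduced T-SpAM, which fits such a model under the tilted risk of Li et al. (2021). Negative tilts discount large losses, and positive tilts emphasize them.

The main guarantee for T-SpAM is Theorem 3.3 of [W]. For $C^\nu$ kernels and $\lambda=n^{-\zeta}$, it bounds the population tilted risk minus the empirical one, with confidence $1-\delta$, by a multiple of

$$n^{\max\{s(2\zeta+1)/4,\,0\}-1/2}\log(1/\delta),\qquad s=\begin{cases}2/(1+2\nu),&\nu\le1,\\ 2/(1+\nu),&1<\nu\le 3/2,\\ 1/\nu,&\nu>3/2.\end{cases}\tag{1}$$

The hidden constant grows polynomially in $p$, and no lower bound is given. So (1) does not tell us how much regularization T-SpAM needs or how many variables it can handle. This paper answers both questions.

- *Upper bound.* We replace $s$ by $1/(\nu+1)$, which is smaller for every $\nu$. The new bound is two-sided, logarithmic in large $p$, and uniform as the tilt tends to zero (Theorem 3.4).
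- *Optimality.* For every nonzero tilt, the bound is attained in all regimes of $(n,p,\lambda)$ (Theorem 3.7). In fixed and in high dimension, it is attained by the squared loss at every negative tilt (Theorem 3.6).
- *Function approximation.* For fixed $p$, the squared estimation error is $O(n^{-(\nu+1)/(\nu+2)})$ under zero-mean or symmetric noise (Theorem 3.9). This improves Theorems 3.6 and 3.9 of [W].

**Related works:** Lee et al. (2020) and Aminian et al. (2025) bound tilted generalization errors by Rademacher averages, cardinality or mutual information. Combining the Rademacher bound with the multiple kernel estimate of Cortes et al. (2010) gives $R\sqrt{\log(ep)/n}$ for T-SpAM, which makes no use of smoothness. Our bound is never of larger order. The exponent in (1) comes from the covering estimates of Shi et al. (2011) and Shi (2013). Shi et al. (2019) sharpened those estimates for a single smooth kernel, to $1/(\lfloor\nu\rfloor+1/2)$ up to a logarithm. The minimax theory of sparse additive models (Raskutti et al., 2012; Yuan & Zhou, 2016) concerns the estimation error of other procedures, and the stability bounds of Zhang et al. (2026) concern a bilevel method. We know of no earlier lower bound on the gap of T-SpAM.

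Several of our tools are borrowed:

- the eigenvalue decay of smooth positive definite kernels (Reade, 1983; Kühn, 1987; Cobos & Kühn, 1990);
- the double sample for data-dependent classes (Cannon et al., 2002; Foster et al., 2019);
- symmetrization with a quadratic offset (Liang et al., 2015);
- random sign frames (Kashin, 1977; Schechtman, 1981) and the majority-vote argument of VC lower bounds (Devroye & Lugosi, 1995).

Lemma B.2 is an analogue, for ellipsoids, of the localized width bound for finite convex hulls in Bellec (2019).

*Table 1. Generalization bounds for T-SpAM with $\lambda=n^{-\zeta}$.*

| | Exponent $s$ in (1) | Converges for fixed $p$ | Growth in large $p$ | Lower bound |
|---|---|---|---|---|
| Lee et al. with Cortes et al. | $2$ | $\zeta<0$ | logarithmic | × |
| [W] | as in (1) | $\zeta<1/s-1/2$ | polynomial | × |
| This paper | $1/(\nu+1)$ | iff $\zeta<\nu+1/2$ | logarithmic | ✓ |

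## 2. Tilted Sparse Additive Models

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal Z=[0,1]^p\times\mathcal Y$, where $\mathcal Y\subset[-M,M]$. The input coordinates may be arbitrarily dependent. Write $\rho g$ and $\rho_n g$ for the population and sample means of $g$. For $t\neq0$, the tilted risks are

$$\mathcal R(t,f)=\tfrac1t\log\rho\, e^{t\ell(f(x),y)},\qquad \mathcal R_{\mathbf z}(t,f)=\tfrac1t\log\rho_n e^{t\ell(f(x),y)}.$$

Given kernels $K_j$, let $\mathcal H_{\mathbf z}$ consist of the functions $f(x)=\sum_{j}\sum_{i}\alpha_{ji}K_j(x_{ij},x_j)$. Let $\Omega_{\mathbf z}(f)$ be the minimum of $\sum_j\tau_j\|\boldsymbol\alpha_j\|_2$ over these representations. By rescaling $\lambda$, we assume that all weights satisfy $\tau_j\ge1$. The T-SpAM estimator is any

$$f_{\mathbf z,t}\in\arg\min_{f\in\mathcal H_{\mathbf z}}\{\mathcal R_{\mathbf z}(t,f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{2}$$

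Predictions pass through a map $\mathcal P$, which is clipping to $[-M,M]$ in regression and the sigmoid in classification. We study

$$\operatorname{gap}(f)=\mathcal R(t,\mathcal Pf)-\mathcal R_{\mathbf z}(t,\mathcal Pf).$$

Problem (2) may be nonconvex, so we also consider the set $\mathcal S_{\mathbf z}$ of all $f\in\mathcal H_{\mathbf z}$ whose objective value is at most that of $0$. It contains every minimizer and every iterate of a descent method started at zero.

## 3. Theoretical Analysis

The proofs of the four theorems are in Appendices B–E.

### 3.1. Generalization Bound of T-SpAM

The following assumptions make explicit the conditions used in [W].

**Assumption 3.1.** Each $K_j$ is a symmetric positive semidefinite kernel on $[0,1]$ with $\|K_j\|_{C^\nu}\le\kappa$. That is, its partial derivatives of order at most $\lceil\nu\rceil-1$ are bounded by $\kappa$, and those of top order are Hölder with exponent $\nu+1-\lceil\nu\rceil$ and constant $\kappa$.

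**Assumption 3.2.** The loss is nonnegative and $\ell(0,y)\le B$. For each $y$, the map $u\mapsto\ell(\mathcal Pu,y)$ is $L$-Lipschitz and bounded by $B$.

**Definition 3.3.** Put $\beta=\nu+1$ and $R=\sqrt n/\lambda$. The effective dimension is

$$D(r)=\begin{cases}r^2\log(ep/r^2),&1\le r^2\le p,\\ p\,(r^2/p)^{1/(2\beta)},&r^2>p,\end{cases}$$

with $D(r)=D(1)$ for $r<1$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. There is $C=C(\nu,\kappa,B,L)$ such that, for all $n,p,\lambda$, $t\ne0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal S_{\mathbf z}}|\operatorname{gap}(f)|\le Ce^{|t|B}\sqrt{\frac{D(R)+\log(2/\delta)}{n}}.$$

*Remark 3.5.* For fixed $p$ this is (1) with $s=1/(\nu+1)$, a polynomial improvement whenever $\zeta>-1/2$. For example, with $\nu=1$ and $\lambda=1/n$, the bound (1) does not converge, while Theorem 3.4 gives $n^{-1/8}$.

### 3.2. Matching Lower Bounds

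Here $\mathcal Y=[-M,M]$, $\mathcal P$ is clipping, and $\tau_j=1$. The first result holds for each loss in a natural family. For $t<0$, the family includes the squared, absolute and Huber losses.

**Theorem 3.6.** *Let $\ell(u,y)=\phi(|u-y|)$, where $\phi$ is continuous and strictly increasing with $\phi(0)=0$. Suppose that $t<0$, or that $t>0$ and $\phi$ is bounded. Put*

$$D_*=\begin{cases}D(R),&p\ge R^2,\\ R^{1/\beta}+p+p\lambda^{-2/(2\nu+1)},&p<R^2.\end{cases}$$

*There is $c=c(\phi,t,M,\nu,\kappa)>0$ with the following property. For all $p\geq2$ and $n,R\ge1/c$, there are kernels satisfying Assumption 3.1 and a distribution $\rho$ such that, with probability at least $c$, every minimizer of (2) satisfies*

$$\operatorname{gap}(f_{\mathbf z,t})\ge c\min\{1,\sqrt{D_*/n}\}.$$

If the loss may be any loss allowed in Theorem 3.4, the match is complete.

**Theorem 3.7.** *For every $t\neq0$ there is $c=c(t,M,\nu,\kappa,B,L)>0$ with the following property. For all $p\ge2$ and $n,R\ge1/c$, there are kernels satisfying Assumption 3.1, a loss continuous in $u$ and satisfying Assumption 3.2, and a distribution $\rho$ such that, with probability at least $c$, every minimizer of (2) satisfies*

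$$\operatorname{gap}(f_{\mathbf z,t})\ge c\min\{1,\sqrt{D(R)/n}\}.$$

**Corollary 3.8.** *Fix $t\ne0$, let $p\geq2$, and let $n$ and $R$ exceed a constant. In probability, the worst-case gap of T-SpAM behaves as follows.*

1. *For fixed $p$ and $\lambda=n^{-\zeta}$ with $\zeta>-1/2$, it has order $n^{\min\{0,\frac{2\zeta+1}{4\nu+4}-\frac12\}}$.*
2. *For $p\ge n/\lambda^2$, it has order $\min\{1,\lambda^{-1}\sqrt{\log(ep\lambda^2/n)}\}$.*
3. *Along any sequence $(p_n,\lambda_n)$, it tends to zero if and only if $D(R)=o(n)$.*

*All three statements also hold for each single loss in Theorem 3.6 with $\phi$ Lipschitz on $[0,2M]$.*

*Proof.* Combine Theorems 3.4 and 3.7 with the trivial bound $|\operatorname{gap}|\le B$. For a single loss, use Theorem 3.6. In cases 1 and 2 we have $D_*\gtrsim D(R)$. For case 3, when $p<R^2$, use the identity $p\lambda^{-2/(2\nu+1)}/n=(D(R)/n)^{(2\nu+2)/(2\nu+1)}$. □

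### 3.3. Function Approximation Bounds

Let $Y=f^*(X)+\epsilon$ with $\mathbb E(\epsilon|X)=0$. We use the squared loss and clipping. As in [W], $f^*=\sum_jf_j^*$ with $f_j^*$ in the reproducing kernel Hilbert space (RKHS) of $K_j$.

**Theorem 3.9.** *Let Assumption 3.1 hold and let $\sum_j\tau_j\|f_j^*\|_{K_j}\le S$. Assume one of the following.*

- *(A) $0<|t|\le1/(16M^2)$. In this case put $b=|t|$.*
- *(B) The noise is conditionally symmetric, $t>-1/(2M^2)$ and $t\neq0$. In this case put $b=0$.*

*There are constants $a,C$, depending only on $\nu,\kappa,M,S$ and, in case (B), on $t$, with the following property. If $\eta\in(0,1]$ satisfies $D(1/\eta)\le n\eta$ and $\lambda=a\sqrt n\,\eta^{3/2}$, then with probability at least $1-\delta$,*

$$\|\mathcal Pf_{\mathbf z,t}-f^*\|^2_{L^2(\rho_{\mathcal X})}\le C\Big(\eta+b^2+\frac{\log(2/\delta)}n\Big).$$

*Remark 3.10.* For fixed $p$ we can take $\eta\asymp n^{-(\nu+1)/(\nu+2)}$, with $|t|\le\sqrt\eta$ in case (A). This is the classical minimax exponent for an RKHS ball with eigenvalues of order $i^{-\beta}$ (Caponnetto & De Vito, 2007). The corresponding bounds in [W] are no better than $n^{-1/4}$ in case (A) and $n^{-1/(2+2s)}$ in case (B). Whenever $\log(ep)\le n$, the choice $\eta=(\log(ep)/n)^{1/3}$ is also admissible. Thus, for bounded $S$, consistency needs only $\log p=o(n)$.

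## 4. Extensions: Classification and Multi-objective Learning

Theorem 3.4 covers classification whenever the loss composed with the sigmoid satisfies Assumption 3.2. It also extends to the multi-objective estimator of [W], for which that paper gives no bound.

Let $G$ be a fixed partition of $\mathcal Z$ into groups of probability at least $\pi_0$. Let $\mathcal R_{\mathbf z,g}(t',f)$ be the empirical tilted risk within group $g$, and put

$$\mathcal J_{\mathbf z}(f)=\tfrac1t\log\Big(\tfrac1{|G|}\sum_{g\in G}e^{t\mathcal R_{\mathbf z,g}(t',f)}\Big).$$

Let $\mathcal J$ be its population version.

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-\delta$. If every group is observed, every minimizer $f$ of $\mathcal J_{\mathbf z}+\lambda\Omega_{\mathbf z}$ satisfies*

$$|\mathcal J(\mathcal Pf)-\mathcal J_{\mathbf z}(\mathcal Pf)|\le \frac{Ce^{|t'|B}}{\pi_0}\sqrt{\frac{D(R)+\log(4|G|/\delta)}n}.$$

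*Proof.* The outer average is 1-Lipschitz for the maximum norm, so it suffices to treat each group. The population and sample means of $h$ within $g$ differ by at most

$$\pi_0^{-1}\big(|(\rho-\rho_n)(h\mathbf 1_g)|+\|h\|_\infty|(\rho-\rho_n)\mathbf 1_g|\big).$$

Apply the proof of Theorem 3.4 to $h\mathbf 1_g$ and Hoeffding's inequality to $\mathbf 1_g$, then take a union bound. □

## 5. Conclusion

The quantity $D(\sqrt n/\lambda)$ determines the worst-case generalization gap of T-SpAM. The optimality is in $(n,p,\lambda)$, at fixed tilt and confidence. We do not claim that the factor $e^{|t|B}$ is optimal.

Two questions about particular losses remain open. For $1\ll p\ll R^2$, Theorem 3.7 uses a specially constructed loss, and for the losses of Theorem 3.6 we obtain the exact consistency threshold there but not the exact rate. Convex losses with positive tilt satisfy our upper bound, but may admit a faster one.

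## References

Aminian, G., Asadi, A. R., Li, T., Beirami, A., Reinert, G., and Cohen, S. N. Generalization and robustness of the tilted empirical risk. *ICML*, 2025.

Bellec, P. C. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 2019.

Cannon, A., Ettinger, J. M., Hush, D., and Scovel, C. Machine learning with data dependent hypothesis classes. *JMLR*, 2002.

Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

Cobos, F. and Kühn, T. Eigenvalues of integral operators with positive definite kernels satisfying integrated Hölder conditions over metric compacta. *J. Approx. Theory*, 1990.

Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. *ICML*, 2010.

Devroye, L. and Lugosi, G. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.

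Foster, D. J., Greenberg, S., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Hypothesis set stability and generalization. *NeurIPS*, 2019.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

Kühn, T. Eigenvalues of integral operators with smooth positive definite kernels. *Arch. Math.*, 1987.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lee, J., Park, S., and Shin, J. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.

Li, T., Beirami, A., Sanjabi, M., and Smith, V. Tilted empirical risk minimization. *ICLR*, 2021.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Raskutti, G., Wainwright, M. J., and Yu, B. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

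Reade, J. B. Eigenvalues of positive definite kernels. *SIAM J. Math. Anal.*, 1983.

Schechtman, G. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.*, 1981.

Shi, L. Learning theory estimates for coefficient-based regularized regression. *Appl. Comput. Harmon. Anal.*, 2013.

Shi, L., Feng, Y., and Zhou, D.-X. Concentration estimates for learning with $\ell_1$-regularizer and data dependent hypothesis spaces. *Appl. Comput. Harmon. Anal.*, 2011.

Shi, L., Huang, X., Feng, Y., and Suykens, J. A. K. Sparse kernel regression with coefficient-based $\ell_q$-regularization. *JMLR*, 2019.

[W] Wang, Y., Chen, H., Liu, W., He, F., Gong, T., Fu, Y., and Tao, D. Tilted sparse additive models. *ICML*, 2023.

Yuan, M. and Zhou, D.-X. Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.*, 2016.

Zhang, X., Liu, X., Wu, L., and Chen, H. Meta additive model: Interpretable sparse learning with auto weighting. arXiv:2604.20111, 2026.

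# Appendix

## A. Notations and Standard Tools

Constants $c,C$ may change from line to line and never depend on $n,p,\lambda,\delta$. We write $[k]=\{1,\dots,k\}$, and $\xi$ denotes a standard Gaussian vector. Put $\Lambda(x)=t^{-1}\log(1+tx)$. This function is increasing, with $\Lambda'(x)=1/(1+tx)$. A tilted risk is $\Lambda$ applied to the mean of $(e^{t\ell}-1)/t$.

The function $D$ is nondecreasing and at least $1$. It satisfies

$$D(ar)\le a^2D(r)\quad(a\ge1),\qquad D(r/a)\le2a^{-1/\beta}D(r)\quad(1\le a\le r).\tag{3}$$

The first inequality holds because $D(r)/r^2$ is nonincreasing. The second follows branch by branch, using $1+2\log a\le2a$ on the first branch.

Besides symmetrization and contraction, we use the following standard facts (see Ledoux & Talagrand, 1991).

- **Gaussian concentration.** If $F$ is $A$-Lipschitz, then $\log\mathbb Ee^{u(F(\xi)-\mathbb EF(\xi))}\le u^2A^2/2$. Hence the expected maximum of $N$ such variables exceeds the largest of their means by at most $A\sqrt{2\log N}$.
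- **Sudakov–Fernique.** Of two centered Gaussian processes, one with smaller increment variances has the smaller expected supremum.
- **Sudakov minoration.** A 1-separated set $V$ satisfies $\log|V|\le C(\mathbb E\max_{v\in V}\langle\xi,v\rangle)^2$.
- **Paley–Zygmund.** A real random variable with $\mathbb ET>0$ satisfies $\Pr(T\ge\mathbb ET/2)\ge(\mathbb ET)^2/(4\mathbb ET^2)$.

## B. Proof of Theorem 3.4

**Proof sketch:** On a double sample, the coefficient ball becomes the convex hull of $p$ ellipsoids whose semiaxes are proportional to Gram eigenvalues. Lemma B.1 bounds these eigenvalues. Lemma B.2 bounds the local width and the entropy of the hull. Proposition B.3 turns both into a deviation inequality.

**Lemma B.1.** *Let $K$ satisfy Assumption 3.1. For any points $u_1,\dots,u_N$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $(K(u_i,u_{i'})/N)_{i,i'}$ satisfy $\mu_i\le C_0i^{-\beta}$, with $C_0=C_0(\nu,\kappa)$.*

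*Proof.* Split $[0,1]$ into $m$ equal intervals and place $d=\lceil\nu\rceil$ equispaced nodes in each. For $u$ in one of the intervals, let $E_u$ be the error functional at $u$ of Lagrange interpolation on that interval. It annihilates polynomials of degree less than $d$, and its total variation is bounded in terms of $\nu$. Taylor's theorem therefore gives $(E_u\otimes E_u)K\le Cm^{-\nu}$.

The left side is the squared RKHS distance from $K(u,\cdot)$ to an element of the span of the kernel sections at the $dm$ nodes. The nonzero $\mu_i$ are the nonzero eigenvalues of $N^{-1}\sum_iK(u_i,\cdot)\otimes K(u_i,\cdot)$. Hence $\sum_{i>dm}\mu_i\le Cm^{-\nu}$, and so $\mu_{(d+1)m}\le Cm^{-\nu-1}$. Monotonicity and $\mu_1\le\kappa$ finish the proof. □

**Lemma B.2.** *Let $A_1,\dots,A_p$ be positive semidefinite $N\times N$ matrices whose $i$th eigenvalues are at most $i^{-\beta}$. Put*

$$\mathcal F_r=\Big\{\sum_jA_jg_j:\sum_j\|g_j\|_2\le r\Big\},\qquad W(r)=\mathbb E\sup_{v\in\mathcal F_r,\ \|v\|_2\le1}\langle\xi,v\rangle.$$

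*Then $W(r)^2\le CD(r)$, and $\mathcal F_r$ is covered by at most $e^{CD(r)}$ unit balls centered in $\mathcal F_r$.*

*Proof.* We may assume $r\ge1$. Put $k=\min\{p,\lceil r^2\rceil\}$ and $q=\lfloor(r^2/p)^{1/(2\beta)}\rfloor$. Let $\Pi$ project onto the span of the top $q$ eigenvectors of all the $A_j$, and let $Z_j=\|A_j(I-\Pi)\xi\|_2$. Then

$$\mathbb EZ_j^2\le\varsigma^2:=\sum_{i>q}i^{-2\beta}\le2(q+1)^{1-2\beta}.$$

Each $Z_j^2$ is a weighted sum of $\chi_1^2$ variables, so Jensen's inequality gives $\mathbb Ee^{Z_j^2/(4\varsigma^2)}\le\sqrt2$. Let $\bar Z$ be the average of the $k$ largest $Z_j$. Since $e^{\bar Z^2/(4\varsigma^2)}\le k^{-1}\sum_je^{Z_j^2/(4\varsigma^2)}$, we get $\mathbb E\bar Z\le2\varsigma\sqrt{\log(ep/k)}$.

Assign to $(g_j)$ the profile $a_j=\lfloor k\|g_j\|_2/r\rfloor$. As $\sum_ja_j\le k$, there are at most $\binom{p+k}k\le(2ep/k)^k$ profiles. The remainders $\|g_j\|_2-ra_j/k$ lie in $[0,r/k]$ and sum to at most $r$. Thus, if $v=\sum_jA_jg_j$ has norm at most 1,

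$$\langle\xi,v\rangle\le\|\Pi\xi\|_2+\sum_j\|g_j\|_2Z_j\le\|\Pi\xi\|_2+\frac rk\sum_ja_jZ_j+r\bar Z.$$

For a fixed profile, the supremum of the left side is 1-Lipschitz in $\xi$. Gaussian concentration gives

$$W(r)\le\sqrt{pq}+3r\varsigma\sqrt{\log(ep/k)}+\sqrt{2k\log(2ep/k)}.$$

If $r^2<p$, then $q=0$ and $r^2\le k\le2r^2$. If $r^2\ge p$, then $k=p\le D(r)$, $pq\le D(r)$ and $r^2\varsigma^2\le2D(r)$. In both cases $W(r)^2\le CD(r)$.

Let $\mathcal N(r)$ be the covering number in the statement. It equals 1 for $r\le1$. By scaling, $\mathcal F_r$ is covered by $\mathcal N(r/2)$ balls of radius 2 centered in $\mathcal F_r$. After subtracting its center, each piece lies in $2\{v\in\mathcal F_r:\|v\|_2\le1\}$. Sudakov minoration gives

$$\log\mathcal N(r)\le\log\mathcal N(r/2)+CW(r)^2.$$

Iterate, and sum the resulting geometric series using (3). □

**Proposition B.3.** *Let Assumption 3.1 hold. Let $h:\mathbb R\times\mathcal Z\to\mathbb R$ be bounded and 1-Lipschitz in its first argument, and put $h_f(z)=h(f(x),z)$. Fix $r,\varepsilon,\theta>0$. With probability at least $1-\delta$, every $f\in\mathcal H_{\mathbf z}$ with $\sqrt n\,\Omega_{\mathbf z}(f)\le r$ satisfies*

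$$(\rho-\rho_n)h_f\le\theta(\rho+\rho_n)h_f^2+4\theta\varepsilon^2+C\,\frac{D(r/\varepsilon)+\log(1/\delta)}{\theta n},$$

*where $C=C(\nu,\kappa)$.*

*Proof.* Let $U$ be the supremum of $n[(\rho-\rho_n)h_f-\theta(\rho+\rho_n)h_f^2]$ over these $f$, and put $\omega=\theta/16$. Draw an independent sample $\mathbf z'$. Let $\mathcal B$ be the set of kernel expansions on all $2n$ inputs with $\sum_j\|\boldsymbol\alpha_j\|_2\le r/\sqrt n$. It contains the functions in the statement, so Jensen's inequality gives

$$\mathbb Ee^{\omega U}\le\mathbb E\exp\Big(\omega\sup_{f\in\mathcal B}\sum_i\big[h_f(z_i')-h_f(z_i)-\theta h_f(z_i')^2-\theta h_f(z_i)^2\big]\Big).$$

Swapping $z_i$ and $z_i'$ leaves $\mathcal B$ unchanged. We may therefore multiply the differences by independent signs, and then separate the two samples by Cauchy–Schwarz. A random sign is dominated in convex order by $2\xi_i$, because $\mathbb E|2\xi_i|\ge1$. Hence

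$$\mathbb Ee^{\omega U}\le\mathbb E\exp\sup_{f\in\mathcal B}\sum_{i}\big[4\omega\xi_ih_f(z_i)-2\omega\theta h_f(z_i)^2\big].\tag{4}$$

Fix both samples. Let $v_f$ be the vector of the $2n$ values of $f$, divided by $\varepsilon\sqrt n$. Let $A_j$ be the $j$th Gram matrix divided by $2nC_0$. By Lemma B.1, Lemma B.2 applies to these matrices, and $\{v_f:f\in\mathcal B\}=\mathcal F_{r'}$ with $r'=2C_0r/\varepsilon$.

Cover this set by $e^{CD(r')}$ unit balls. Consider one ball, with center $v_{f_0}$, and put $V=\sum_ih_{f_0}(z_i)^2$. For $f$ in the ball, $\sum_i(h_f(z_i)-h_{f_0}(z_i))^2\le n\varepsilon^2$. Therefore

$$V/2-n\varepsilon^2\le\sum_ih_f(z_i)^2\le2V+2n\varepsilon^2.$$

Let $F(\xi)$ be the supremum of $\sum_i\xi_ih_f(z_i)$ over the ball. Its squared Lipschitz constant is at most $2V+2n\varepsilon^2$. By Sudakov–Fernique, $\mathbb EF\le\varepsilon\sqrt n\,W(2r')$. The logarithm of this ball's contribution to (4) is thus at most

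$$4\omega\varepsilon\sqrt n\,W(2r')+16\omega^2(V+n\varepsilon^2)-\omega\theta V+2\omega\theta n\varepsilon^2\le\tfrac14W(2r')^2+4\omega\theta n\varepsilon^2,$$

where we used $16\omega^2=\omega\theta$. Summing over the balls and applying (3) yields $\log\mathbb Ee^{\omega U}\le CD(r/\varepsilon)+4\omega\theta n\varepsilon^2$. Markov's inequality completes the proof. □

*Proof of Theorem 3.4.* Every $f\in\mathcal S_{\mathbf z}$ has $\lambda\Omega_{\mathbf z}(f)\le B$, so $\sqrt n\,\Omega_{\mathbf z}(f)\le BR$. With $t_\pm=\max\{\pm t,0\}$, the function

$$h(u,z)=\frac{e^{t\ell(\mathcal Pu,y)}-1}{t\,(B+L)\,e^{t_+B}}$$

is 1-Lipschitz in $u$ and takes values in $[0,1]$. Apply Proposition B.3 to $h$ and $-h$, each with failure probability $\delta/2$. Take $r=BR$, $\varepsilon=1$ and $\theta^2=(D(R)+\log(2/\delta))/n$. By (3), $|(\rho-\rho_n)h_f|\le C\theta$ on $\mathcal S_{\mathbf z}$.

Finally, $\Lambda'\le e^{t_-B}$ on $[0,(e^{tB}-1)/t]$. Hence $|\operatorname{gap}(f)|\le C(B+L)e^{|t|B}\theta$. □

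## C. Proof of Theorem 3.6

**Proof sketch:** We build $m$ cells, each containing two equally likely points. Anchor points force an offset under which only one point per cell can be fitted. The design makes the penalty indifferent, or nearly so, to these $m$ choices. The estimator then fits the more frequent point of each cell, which produces a gap of order $\sqrt{m/n}$.

### C.1. Frames, Counts and Kernels

**Lemma C.1.** *For each $k\ge1$ there are $I=256k$ vectors $\mathbf e_j\in\{\pm1\}^k$ such that, for every $G\subset[I]$ with $|G|\ge15I/16$,*

$$\sum_{j\in G}|\langle \mathbf e_j,u\rangle|\ge16\sqrt k\,\|u\|_1\qquad(u\in\mathbb R^k).$$

*Consequently, every $w\in\mathbb R^k$ can be written as $\sum_{j\in G}v_j\mathbf e_j$ with $|v_j|\le\|w\|_\infty/(16\sqrt k)$.*

*Proof.* Choose the vectors independently and uniformly. For $\|u\|_2=1$, the inequality $\min\{|x|,1\}\ge x^2-x^4/4$ gives $\mathbb E\min\{|\langle \mathbf e_j,u\rangle|,1\}\ge1/4$. By symmetrization and contraction, the average over $j$ falls below its mean by at most $2\sqrt{k/I}=1/8$ in expectation, uniformly in $u$.

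Some realization therefore has $\sum_j\min\{|\langle \mathbf e_j,u\rangle|,1\}\ge I/8$ for all unit vectors $u$. Deleting at most $I/16$ terms leaves at least $16k$. Now use $\|u\|_2\ge\|u\|_1/\sqrt k$. The last claim follows by comparing support functions. □

Let $k,q\ge1$ be integers and $m=kq$. Our distributions have at most $300m$ atoms, and we record which atom each observation comes from. Among the atoms are the *cell atoms* $(a,\sigma)$, with $a=(i,l)\in[k]\times[q]$ and $\sigma=\pm1$, each of mass $\gamma/(2m)$. We use the following notation.

- *Block* $l$ consists of the cell atoms with second index $l$, and $n_l$ is its number of observations.
- $\Delta_a$ is the count of $(a,+)$ minus the count of $(a,-)$, and $\sigma_a$ is its sign, with $+$ for ties.
- $\mathcal M=\{(a,-\sigma_a)\}_a$ is the set of minority atoms.
- $\chi^2=\sum_o(\rho_n(o)-\rho(o))^2/\rho(o)$, where the sum is over all atoms.

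By Cauchy–Schwarz, every function $g$ on the atoms, even a data-dependent one, satisfies

$$|(\rho-\rho_n)g|\le\chi\,(\rho g^2)^{1/2}.\tag{5}$$

**Lemma C.2.** *Let $m\le\gamma n$. Let $T$ be either $(\rho-\rho_n)(\mathcal M)$ or $\frac1{2n}\sum_a|\Delta_a|$. There are absolute constants $c_*,C_*>0$ such that, with probability at least $c_*$,*

$$T\ge\frac18\sqrt{\frac{\gamma m}n},\qquad\chi^2\le\frac{C_*m}n,\qquad\sum_{l:\,n_l>0}\frac1{n_l}\le\frac{C_*q^2}{\gamma n}.\tag{6}$$

*Proof.* The two versions of $T$ differ by $\frac12(\rho-\rho_n)(\text{cell atoms})$, so they have the same mean. Put $\mu=\gamma n/m\ge1$. Then $\mathbb E\Delta_a^2=\mu$ and $\mathbb E\Delta_a^4\le4\mu^2$. Hölder's inequality gives $\mathbb E|\Delta_a|\ge\sqrt\mu/2$, so $\mathbb ET\ge\frac14\sqrt{\gamma m/n}$.

By (5), $T^2\le\gamma\chi^2$. Also $\mathbb E\chi^2\le300m/n$. By Paley–Zygmund, the first event has probability at least an absolute constant. Finally,

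$$\mathbb E[n_l^{-1};\,n_l>0]\le2\,\mathbb E(n_l+1)^{-1}\le2q/(\gamma n).$$

By Markov's inequality, the other two events fail with arbitrarily small probability when $C_*$ is large. □

Let $\psi(u)=2u-1$. Fix a smooth function $\varphi$ with compact support in $(0,1)$ that takes both values $\pm1$, and put $\varphi_l(u)=\varphi(qu-l+1)$. We use the *linear kernel* and the *bump kernel*,

$$\kappa_0\,\psi(u)\psi(u')\qquad\text{and}\qquad\kappa_0\,q^{-\nu}\sum_{l=1}^q\varphi_l(u)\varphi_l(u').$$

Derivatives of order $d$ of the bump kernel are $O(\kappa_0q^{d-\nu})$. Using $d\le\lceil\nu\rceil$, we see that both kernels satisfy Assumption 3.1 for a small $\kappa_0=\kappa_0(\nu,\kappa)$. Unused coordinates receive the linear kernel and the value $1/2$, so they contribute nothing.

By Cauchy–Schwarz, the smallest coefficient norms of the components $v\psi(x_j)$ and $\sum_lv_{jl}\varphi_l(x_j)$ are, respectively,

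$$\frac{|v|}{\kappa_0\sqrt{n\rho_n\psi(x_j)^2}}\qquad\text{and}\qquad\frac{q^\nu}{\kappa_0}\Big(\sum_l\frac{v_{jl}^2}{n\rho_n\varphi_l(x_j)^2}\Big)^{1/2}.\tag{7}$$

A coefficient with zero denominator must vanish. The penalty $\Omega_{\mathbf z}$ is the sum of these norms.

*Frame coordinates* are coordinates $j\in[I]$ with the bump kernel, placed so that $\varphi_l(x_j)=\mathbf e_j(i)$ at the cell atoms $((i,l),\pm)$. Their sum at these atoms is $w_{(i,l)}=\sum_jv_{jl}\mathbf e_j(i)$. Suppose that $|v_{jl}|\le V/\sqrt k$, and that $v_{jl}=0$ when $n_l=0$. By (6) and (7), the contribution of the frame coordinates to $\lambda\Omega_{\mathbf z}$ is then at most

$$CV\sqrt k\,q^\beta/R.\tag{8}$$

### C.2. Two Designs

Put $h(u)=(e^{t\phi(|u|)}-1)/t$ and $h_f(z)=h(f(x)-y)$. The function $h$ is even, strictly increasing on $[0,\infty)$, and has a finite supremum $h_\infty$. On $[0,h(2M)]$ we have $1/A\le\Lambda'\le A$, where $A=e^{|t|\phi(2M)}$.

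We fix constants in this order:

1. $\gamma=h(M/2)/(16h_\infty)$;
2. a small $\varepsilon\le\gamma\min\{1/2,h_\infty\}$;
3. $Q\ge2$ with $h(QM/2)\ge h_\infty-\varepsilon$;
4. a small $c_1\le1/32$.

We require $m\le c_1n$ and work on the event (6) with $T=(\rho-\rho_n)(\mathcal M)$. For small $c_1$, this gives $\chi\le\varepsilon$.

The cell atoms have label $0$. There are two more atoms, the anchors $o_1,o_2$, each with label $M$ and mass $(1-\gamma)/2$. By (5), each anchor has empirical mass at least $1/4$, the cell atoms have total empirical mass at least $\gamma/2$, and $\rho_n(\mathcal M)\le\gamma$.

Coordinate $p$ has the linear kernel, with $\psi(x_p)=1/Q$ at $o_1$ and $\psi(x_p)=-\sigma$ at $(a,\sigma)$. In both designs below, every $f\in\mathcal H_{\mathbf z}$ has the form

$$f(o_1)=b,\qquad f(o_2)=b',\qquad f(a,\sigma)=w_a-\sigma Qb.$$

By (7), taking $b=M$ contributes at most $C/R$ to $\lambda\Omega_{\mathbf z}$. Each design has the following two properties, with parameters $\Theta$ and $\vartheta$.

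- **(P1)** Some $f^\circ\in\mathcal H_{\mathbf z}$ has $b=b'=M$, has $w_a=\sigma_aQM$ in every observed block, and satisfies $\lambda\Omega_{\mathbf z}(f^\circ)\le C\Theta$.
- **(P2)** Suppose $f\in\mathcal H_{\mathbf z}$ has $b,b'\in[M/2,3M/2]$. Then some $f'\in\mathcal H_{\mathbf z}$ has the same $b,b'$, has $w_a'=\sigma_a\min\{|w_a|,Qb\}$, and satisfies $\lambda\Omega_{\mathbf z}(f')\le\lambda\Omega_{\mathbf z}(f)+\vartheta$.

**Design I.** Use frame coordinates, with $x_j=0$ at both anchors. Put $\psi(x_p)=1/Q$ at $o_2$, so that $b'=b$. If $k=1$, replace the frame by the single vector $\mathbf e_1=1$. The design needs $p\ge2$ if $k=1$, and $p>256k$ otherwise.

The values $w_a$ always vanish in unobserved blocks. Lemma C.1 and (8) give (P1) and (P2), with $\Theta=\sqrt k\,q^\beta/R$ and $\vartheta=C\Theta$. If $k=1$, we may take $\vartheta=0$, because (7) is then nondecreasing in each $|w_a|$.

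**Design II.** Let $\psi(x_p)=0$ at $o_2$. Use one linear coordinate for each pair $(j,\varsigma)\in[I]\times\{\pm1\}^q$, which needs $p>256k2^q$. Its $\psi$-value is $\mathbf e_j(i)\varsigma_l$ in cell $(i,l)$, is $0$ at $o_1$, and is $\iota=1/(48Q\sqrt k)$ at $o_2$.

The convex hull of the vectors $\mathbf e_j\otimes\varsigma$ has support function $\max_j\sum_l|\langle \mathbf e_j,u_l\rangle|$. By averaging over $j$ and applying Lemma C.1, this is at least $\sum_l\|u_l\|_1/(16\sqrt k)$. The hull therefore contains the cube of radius $1/(16\sqrt k)$.

These coordinates share one denominator in (7), so their penalty is a fixed multiple of $\sum|v_{j,\varsigma}|$. Since $b'=\iota\sum v_{j,\varsigma}$, this sum is at least $b'/\iota$. If $b'>0$ and $\|w\|_\infty\le3Qb'$, the cube inclusion gives a representation with nonnegative coefficients, which attains $b'/\iota$. Hence (P1) holds with $\Theta=\sqrt k/R$. In (P2) we have $\|w'\|_\infty\le Qb\le3Qb'$, so it holds with $\vartheta=0$.

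### C.3. The Gap of a Minimizer

**Lemma C.3.** *In either design, suppose that $m\le c_1n$ and $\Theta\le c_1$. Suppose also that $\vartheta=0$ or $\Theta\le c_1\sqrt{m/n}$. Then, on (6), every minimizer $f$ of (2) has $\operatorname{gap}(f)\ge c\sqrt{m/n}$.*

*Proof.* **Step 1: the anchors are fitted.** Comparison with $0$ gives $\rho_nh_f\le h(M)$, so the bounds on $\Lambda'$ apply. The function $f^\circ$ fits every observation outside $\mathcal M$. For small $c_1$, comparison with $f^\circ$ gives

$$\rho_nh_f\le h_\infty\rho_n(\mathcal M)+\varepsilon\le h(M/2)/8.\tag{9}$$

Each anchor has empirical mass at least $1/4$, so $b,b'\in[M/2,3M/2]$.

**Step 2: the signs follow the majorities.** Define $g$ on the atoms by replacing each $w_a$ with $\sigma_a|w_a|$. In each cell this keeps the two absolute residuals and assigns the smaller one to the majority atom. On cell atoms, $h_{\mathcal Pf}=\min\{h_f,h(M)\}$, and likewise for $g$. Therefore

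$$\rho h_{\mathcal Pg}=\rho h_{\mathcal Pf},\qquad0\le\rho_n(h_{\mathcal Pf}-h_{\mathcal Pg})\le\rho_n(h_f-h_g).$$

The function $f'$ in (P2) satisfies $h_{f'}\le h_g$ at every atom. Minimality of $f$ gives $\rho_n(h_f-h_{f'})\le A\vartheta$. Thus

$$(\rho-\rho_n)h_{\mathcal Pf}\ge(\rho-\rho_n)h_{\mathcal Pg}-A\vartheta.\tag{10}$$

**Step 3: following the majorities overfits.** On $\mathcal M$ we have $|g|\ge QM/2\ge M$. Hence $h_{\mathcal Pg}=h(M)\mathbf 1_{\mathcal M}+H$, where $0\le H\le h_g\mathbf 1_{\mathcal M^c}$.

Inequality (9) also holds for $g$, and $h_g\ge h_\infty-\varepsilon$ on $\mathcal M$. It follows that $\rho_nH\le2\varepsilon$. By (5), $\rho H\le(2+h_\infty)\varepsilon$. Applying (5) once more,

$$|(\rho-\rho_n)H|\le\sqrt{C_*h_\infty(2+h_\infty)\,\varepsilon\,m/n}.$$

Choose $\varepsilon$ so that the right side is at most $\frac{h(M)}{16}\sqrt{\gamma m/n}$. This choice does not involve $Q$. Then (6) and (10) give

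$$(\rho-\rho_n)h_{\mathcal Pf}\ge\tfrac{h(M)}{16}\sqrt{\gamma m/n}-A\vartheta\ge c\sqrt{m/n}$$

for small $c_1$. Applying $\Lambda$ loses at most a factor $A$. □

*Proof of Theorem 3.6.* Choose the design and parameters from the following table.

| Case | Design | $k$ | $q$ | Order of $kq$ |
|---|---|---|---|---|
| $p\ge R^2$ | II | $\lfloor c_1^2R^2\rfloor$ | $\lfloor\log_2(2p/R^2)\rfloor$ | $D(R)$ |
| $p<R^2$ | I | $1$ | $\lfloor(c_1R)^{1/\beta}\rfloor$ | $R^{1/\beta}$ |
| $p<R^2$ | II | $\lfloor c_1^2p\rfloor$ | $1$ | $p$ |
| $p<R^2$ | I | $\max\{1,\lfloor c_1^2p\rfloor\}$ | $\lfloor(c_1/\lambda)^{2/(2\nu+1)}\rfloor$ | $p\lambda^{-2/(2\nu+1)}$ |

If a floor vanishes in one of the last two rows, that row's target is at most a constant times the target above it, and we discard the row. For $p<R^2$, use the remaining row with the largest $kq$.

If $kq>c_1n$, decrease $k$ or $q$ one unit at a time until $kq\le c_1n$. Each step reduces the product by a factor of at most two. We end with $m\ge c\min\{n,D_*\}$.

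There are enough coordinates because $c_1\le1/32$. In the first three rows, $\Theta\le c_1$ and $\vartheta=0$. In the last row, $\Theta=\lambda q^{\nu+1/2}\sqrt{m/n}\le c_1\sqrt{m/n}$. Lemmas C.2 and C.3 complete the proof. □

## D. Proof of Theorem 3.7

**Proof sketch:** In intermediate dimension, different sign patterns in Design I have different penalties. We add probe points that fix the magnitudes $|v_{jl}|$. The signs of the $v_{jl}$ are then free of cost, and the estimator uses them to fit noise.

*Proof.* If $p\ge R^2$, or if $p$ is at most a constant, apply Theorem 3.6 with $\phi(u)=c(1-e^{-u^2})$ for a small $c$. Otherwise, for a new small constant $c_1$, put

$$k=\lfloor c_1^2p\rfloor\ge1,\qquad q=\lfloor(R^2/p)^{1/(2\beta)}\rfloor.$$

Decrease them as before until $m\le c_1n$. Then $m\ge c\min\{n,D(R)\}$, $256k<p$, and $\Theta:=\sqrt k\,q^\beta/R\le c_1$.

**The distribution.** Give mass $1/3$ to one anchor, mass $1/3$ uniformly to probes $(j,l)\in[I]\times[q]$, and mass $\gamma=1/3$ to the cell atoms. Use frame coordinates. At probe $(j,l)$, let $\varphi_l(x_j)=1$ and set the other frame coordinates to $0$. At the anchor, set all frame coordinates to $0$. Coordinate $p$ is linear, with $\psi=1$ at the anchor and probes and $\psi=0$ at the cell atoms. Thus

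$$f(\text{anchor})=b,\qquad f(\text{probe }(j,l))=b+v_{jl},\qquad f(a,\pm)=w_a.$$

**The loss.** Give distinct labels $y_0,y_1,y_+,y_-$ to the anchor, the probes, and the atoms $(a,+)$ and $(a,-)$. With $v_0=M/(200\sqrt k)$, define

$$h(u,y_0)=\tfrac12\mathbf 1\{u\ne2M\},\qquad h(u,y_1)=\tfrac12\mathbf 1\{|u-2M|\ne v_0\},\qquad h(u,y_\pm)=\tfrac12\mp\frac{\mathcal Pu}{2M},$$

and put $h=0$ for other labels. For a small constant $c_2$, the loss $\ell=\Lambda(c_2h)$ satisfies Assumption 3.2, and $\Lambda'\in[1/2,2]$ on $[0,c_2]$. We remove the discontinuities at the end.

Let $\mathcal U(f)$ be the set of anchor and probe atoms that $f$ *misses*, meaning that $h_f=1/2$ there. Put $\Gamma(f)=\frac1{2Mn}\sum_a\Delta_a\mathcal Pw_a$. Clipped predictions miss the anchor and all probes, so

$$\rho_nh_f=\tfrac12\rho_n(\mathcal U(f))+\tfrac12\rho_n(\text{cell atoms})-\Gamma(f),\qquad(\rho-\rho_n)h_{\mathcal Pf}=\Gamma(f).\tag{11}$$

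Work on the event (6) with $T=\frac1{2n}\sum_a|\Delta_a|$. Note that $|\Gamma|\le T\le\chi$.

**Most probes are fitted.** Let $f$ be a minimizer. Compare it with the function given by $b=2M$ and $v_{jl}=v_0\mathbf 1\{n_l>0\}$. By (7) and (8), that function has $\lambda\Omega_{\mathbf z}\le C\Theta$. It misses only the probes with $n_l=0$. Their $\rho$-mass equals that of the unobserved blocks, which is at most $\chi$ by (5). So (5) and (11) give

$$\rho(\mathcal U(f))\le C(\chi+\Theta)\le\varepsilon,$$

where $\varepsilon$ can be made arbitrarily small by decreasing $c_1$. In particular, $b=2M$, and $|v_{jl}|=v_0$ at every fitted probe.

Call block $l$ *bad* if more than $I/16$ of the probes $(j,l)$ are missed, and *good* otherwise. Bad blocks have total $\rho$-mass at most $16\varepsilon$. By (5),

$$\frac1{2n}\sum_{a\text{ in bad blocks}}|\Delta_a|\le2\chi\sqrt\varepsilon.$$

**The signs are free.** Define a random $f'$ with $b=2M$. Put $v'_{jl}=0$ at missed probes, and choose $v_{jl}'=\pm v_0$ independently at fitted probes. Since $|v'_{jl}|\le|v_{jl}|$, formula (7) shows that $f'\in\mathcal H_{\mathbf z}$ and $\Omega_{\mathbf z}(f')\le\Omega_{\mathbf z}(f)$. Also $\mathcal U(f')=\mathcal U(f)$. Minimality and (11) give $\Gamma(f)\ge\Gamma(f')$ for every choice of signs.

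In bad blocks use fair signs, so that $\mathbb E\mathcal Pw_a'=0$. In good blocks, Lemma C.1 lets us choose the means of the signs so that $\mathbb Ew_a'=\sigma_av_0\sqrt k$. Then $\mathbb E(w_a')^2\le257kv_0^2$. Since $|\mathcal Pu-u|\le u^2/(4M)$,

$$\sigma_a\,\mathbb E\mathcal Pw_a'\ge\frac M{200}\Big(1-\frac{257}{800}\Big)\ge\frac M{400}.$$

Consequently $\Gamma(f)\ge(T-2\chi\sqrt\varepsilon)/400\ge c\sqrt{m/n}$ for small $\varepsilon$. By (11), $\operatorname{gap}(f)\ge c\sqrt{m/n}$.

**A continuous loss.** Write $h(\cdot,y_0)$ and $h(\cdot,y_1)$ as increasing limits of nonnegative continuous functions that equal $1/2$ on $[-M,M]$. For a fixed sample, the resulting objectives are continuous and uniformly coercive in $\boldsymbol\alpha$, and they increase to the objective above. Every limit point of their minimizers therefore minimizes that objective.

The gap is the same continuous function of $\boldsymbol\alpha$ for all these losses, and there are only finitely many possible samples. Hence one sufficiently close approximation retains half of the lower bound, for every minimizer and every sample satisfying (6). □

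## E. Proof of Theorem 3.9

**Proof sketch:** The population excess loss dominates the squared error. Proposition B.3 with constant $\theta$ transfers this to the sample, and a ridge approximation of $f^*$ serves as the comparison function.

*Proof.* Put $h(u)=(e^{tu^2}-1)/t$ and

$$g_f=h(\mathcal Pf(x)-y)-h(f^*(x)-y),\qquad d_f=(\mathcal Pf-f^*)^2.$$

Almost surely $|f^*|\le M$, so $g_f^2\le Cd_f$ and $d_f^2\le Cd_f$.

**Step 1: curvature.** We claim that

$$\rho g_f\ge c\,\rho d_f-Cb^2.\tag{12}$$

Condition on $x$ and put $v=\mathcal Pf(x)-f^*(x)$, so that $|v|\le2M$.

In case (A), $h''\ge1/2$ on $[-2M,2M]$, and $|\mathbb Eh'(-\epsilon)|=2|\mathbb E\epsilon(e^{t\epsilon^2}-1)|\le C|t|$. The conditional mean of $g_f$ is therefore at least $v^2/4-C|tv|\ge v^2/8-Ct^2$.

In case (B), symmetry and $|Y|\le M$ force $|\epsilon|\le M$. Moreover $\mathbb Eh'(-\epsilon)=0$, and

$$\mathbb Ee^{t(v-\epsilon)^2}=e^{tv^2}\,\mathbb E\big[e^{t\epsilon^2}\cosh(2tv\epsilon)\big],\qquad1\le\cosh(2tv\epsilon)\le e^{2t^2v^2M^2}.$$

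If $t>0$, the conditional mean of $g_f$ is at least $v^2$. If $t<0$, it is at least

$$|t|^{-1}e^{tM^2}\big(1-e^{-|t|(1-2|t|M^2)v^2}\big)\ge cv^2.$$

This proves (12).

**Step 2: localization.** Put $E=\varepsilon^2+(D(r/\varepsilon)+\log(2/\delta))/n$. Apply Proposition B.3 to constant multiples of $-d_f$ and $g_f$, with a small constant $\theta$. The first application gives $\rho_nd_f\le3\rho d_f+CE$. The second, together with (12), then gives

$$c\,\rho d_f\le\rho_ng_f+C(b^2+E)\qquad\text{whenever }\sqrt n\,\Omega_{\mathbf z}(f)\le r.$$

Use this for each $i\ge0$, with $r=2^i/\sqrt\eta$, $\varepsilon^2=2^i\eta$ and failure probability $2^{-i-2}\delta$. By (3), $D(r/\varepsilon)\le2^in\eta$. Also $1/n\le\eta$. For a given $f$, the smallest admissible $i$ has $2^i\le1+2\sqrt{n\eta}\,\Omega_{\mathbf z}(f)$. Thus, with probability at least $1-\delta/2$, all $f\in\mathcal H_{\mathbf z}$ satisfy

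$$c\,\rho d_f\le\rho_ng_f+C_1\sqrt n\,\eta^{3/2}\,\Omega_{\mathbf z}(f)+CE_0,\qquad E_0=\eta+b^2+\frac{\log(2/\delta)}n.\tag{13}$$

**Step 3: comparison.** Let $\mathbf K_j$ be the $j$th Gram matrix. The vector of sample values of $f_j^*$ equals $\mathbf K_j^{1/2}u_j$ for some $u_j$ with $\|u_j\|_2\le\|f_j^*\|_{K_j}$. Define $\tilde f\in\mathcal H_{\mathbf z}$ by

$$\boldsymbol\alpha_j=(\mathbf K_j+n\eta I)^{-1}\mathbf K_j^{1/2}u_j.$$

Then $\|\boldsymbol\alpha_j\|_2\le\|u_j\|_2/(2\sqrt{n\eta})$, the $j$th residual vector is $n\eta\boldsymbol\alpha_j$, and $\boldsymbol\alpha_j^T\mathbf K_j\boldsymbol\alpha_j\le\|u_j\|_2^2$. Hence

$$\lambda\Omega_{\mathbf z}(\tilde f)\le aS\eta/2,\qquad\rho_n(\tilde f-f^*)^2\le S^2\eta/4,\qquad\|\tilde f\|_\infty\le\sqrt\kappa\,S.$$

The function $\tilde f$ depends only on the inputs. By Taylor's theorem and Hoeffding's inequality conditional on the inputs, with probability at least $1-\delta/2$,

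$$\rho_n[h(\tilde f-y)-h(f^*-y)]\le\rho_n[h'(-\epsilon)(\tilde f-f^*)]+C\eta\le CE_0.$$

Let $f=f_{\mathbf z,t}$. Clipping does not increase the loss, so

$$\mathcal R_{\mathbf z}(t,\mathcal Pf)+\lambda\Omega_{\mathbf z}(f)\le\mathcal R_{\mathbf z}(t,\tilde f)+\lambda\Omega_{\mathbf z}(\tilde f).$$

Both $\mathcal Pf$ and $\tilde f$ are bounded. On the relevant interval we therefore have $\Lambda'\in[1/A,A]$, with $A$ independent of $a$. The mean value theorem gives

$$\rho_ng_f+A^{-1}\lambda\Omega_{\mathbf z}(f)\le AaS\eta/2+CE_0.$$

Take $a=AC_1$ and substitute into (13). This yields $\rho d_f\le CE_0$. □
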